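# How complex must a trimming region be? Limits of censored likelihood estimation in the normal mixture model

Claude

*Autonomous unpublished manuscript*

**Summary.** Cuesta-Albertos, Matrán and Mayo-Iscar estimate a mixture of $k$ normal laws by maximizing a restricted likelihood, censored outside a union of balls or ellipsoids. We determine how much robustness a better region can provide. We study the population version of the estimator in large dimension $d$, for components with identity covariance and separation $\Delta\ge d^2$. The regions must keep and trim a fixed share of every component and leave the true parameter inside the restrictions. For the best union of $J\ge k$ convex sets with bounded overlap, chosen by an oracle that knows the model and the contamination, the critical contamination level has exact order
$$\min\Big\{1,\ \log J\,\sqrt{(\log\Delta)/d}\Big\}.$$
Normal inliers cause the failure, and matching regions are constructed for every contamination. Lightly trimmed $k$-means reach only the order $\min\{1,(\log\Delta)/d\}$, whereas one oracle quartic region per component reaches a constant. For $\log J$ below a small multiple of $\sqrt d$, we also obtain a lower bound on the bias with no assumption on covariances or separation.

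*Keywords:* Normal mixtures, censored likelihood, impartial restrictions, breakdown, inliers, convex sets, high dimension.

## 1. Introduction

Trimming is a standard way to protect the fit of a mixture from contaminated data. We consider the densities on $\mathbb R^d$
$$f_\theta=\sum_{j=1}^k\pi_jg_j,$$
where $k$ is known and $g_j$ is the density of $N(\mu_j,\Sigma_j)$. Cuesta-Albertos, Matrán and Mayo-Iscar [3] select a region $A$ and treat the data outside it as censored. They maximize the resulting likelihood under *impartial restrictions*, which give every component a minimum posterior mass. Their first region comes from the trimmed $k$-means [2], and the later ones are unions of $k$ ellipsoids.

Censoring makes the method Fisher consistent for essentially any region, so the region may be chosen for robustness alone. Indeed, [3] suggests trying better initial procedures. We ask how far any such improvement can go.

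Theorem 4.10 in [3] gives a breakdown bound that does not deteriorate with $d$. It is proved in Hennig's ideal model [9], where clusters and outliers move infinitely far apart. Gallegos and Ritter [7, 8] give finite separation conditions that suffice for the robustness of other trimming criteria, and Coretto and Hennig [1] study the breakdown of an improper likelihood. Each of these results concerns a particular rule.

It is also known that discarding distant points leaves an error that grows with $d$, and that filters based on polynomials avoid this loss (Diakonikolas et al. [5]). Dimension-free error is attainable for mixtures by other methods (Liu and Moitra [10]). We know of no earlier bound that covers every choice of a convex trimming region.

We prove such a bound and show that it is sharp, under the assumptions in the Summary, simultaneously in the dimension, the separation and the number of convex pieces. For example, when $\Delta=d^2$, withstanding a small fixed contamination level $\varepsilon$ takes $\exp\{\Theta(\varepsilon\sqrt{d/\log d})\}$ pieces. The obstacle is that a region with few convex pieces cannot remove points lying too close to the centers.

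The closest geometric work is that of De, Nadimpalli and Servedio [4]. They show that approximating the ball of Gaussian measure $1/2$ takes $2^{\Theta(\sqrt d)}$ half-spaces, using random polytopes that go back to Nazarov [11]. We borrow that random construction. Here the pieces may be arbitrary convex sets, and the measure to be removed is arbitrary as well.

Section 2 states the problem and Section 3 describes the harmful contaminations. Section 4 contains the results, which are discussed in Section 5. The proofs are in the Appendix.

## 2. Assumptions and description of the problem

We write $\gamma=N(0,I)$ and $\varphi$ for its density. The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and the trace norm is $\|\cdot\|_1$.

Fix $k\ge2$ and positive numbers $\pi_*\le1/k$, $\alpha$, $u$ and $p$, with
$$\alpha+u<\pi_*,\qquad p\le\alpha/2 .$$
The positive constants $c,C$ depend only on these quantities and may change from line to line. **All statements assume $d\ge d_0$ and $0<\varepsilon\le\varepsilon_0$**, where $d_0$ and $\varepsilon_0$ are constants of the same kind. Terms $o(1)$ tend to zero with $1/d$, uniformly in everything else.

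### 2.1. The estimator

The true mixture is $P_0=\sum_i\pi_i^0G_i$, where $G_i=N(\mu_i^0,\Sigma_i^0)$, and its parameter is $\theta_0$. The data follow
$$F=(1-\varepsilon)P_0+\varepsilon Q .$$
Given an initial region $A_0$ and a current region $A$, a *solution* is a maximizer of
$$L(\theta)=\int_A\log f_\theta\,dF+F(A^c)\log P_\theta(A^c)\tag{1}$$
subject to the impartial restrictions
$$\int_{A_0}P_\theta(j/x)\,dF\ge uF(A_0),\qquad j=1,\dots,k,\tag{2}$$
where $P_\theta(j/x)=\pi_jg_j(x)/f_\theta(x)$. Fitted components are allowed to coincide.

The two-step estimator of [3] takes $A_0=A$ from the $\alpha$-trimmed $k$-means of $F$. These minimize $\int\tau\min_j\|x-c_j\|^2dF$ over centers $c_j$ and functions $0\le\tau\le1$ with $\int\tau\,dF=1-\alpha$. By [2], a minimizer exists, and $\tau$ lies between the indicators of the unions of the open and of the closed balls of a common radius $r$ about the centers. The region is the union of the closed balls. Later steps keep $A_0$ and change $A$.

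### 2.2. Trimming regions

We call $(A_0,A)$ *regular* if, for every $i$,
$$p\le G_i(A)\le1-p,\qquad \pi_i^0G_i(A_0)\ge uP_0(A_0)+p .\tag{3}$$
The second condition quantifies the assumption in [3] that $\theta_0$ is interior to the restricted set. A regular region need not trim the proportion $\alpha$. It may, for instance, trim half of the data.

Let $\mathcal C_J$ be the class of unions of at most $J$ convex Borel sets, no point lying in more than $k$ of them. All the regions used in [3] belong to $\mathcal C_k$.

### 2.3. Measures of error

To measure bias, let $\delta(\theta)$ be the minimum over relabelings of
$$\max_j\Big\{|\pi_j-\pi_j^0|+\|(\Sigma_j^0)^{-1/2}(\mu_j-\mu_j^0)\|+\|(\Sigma_j^0)^{-1/2}\Sigma_j(\Sigma_j^0)^{-1/2}-I\|_F\Big\}.$$

To study breakdown we use the class $\mathcal M(d,\Delta)$, **defined for $\Delta\ge d^2$**, of the mixtures with
$$\Sigma_i^0=I,\qquad\pi_i^0\ge\pi_*,\qquad\min_{i\ne j}\|\mu_i^0-\mu_j^0\|=\|\mu_1^0-\mu_2^0\|=\Delta .$$
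Let $\operatorname{err}(\theta)$ be the largest of the numbers $1/\pi_j$, $\|\Sigma_j\|$, $\|\Sigma_j^{-1}\|$ and the Hausdorff distance between the fitted and the true means. A pair of regions *resists* $F$ if solutions exist and all of them have $\operatorname{err}(\theta)<\sqrt\Delta$.

## 3. The contaminations in action

Both examples have the form
$$Q_D=\tfrac12N(\mu_1^0,D)+\tfrac12N(\mu_2^0,D),$$
so the contamination is centered at two of the true means.

**Example 3.1.** Take
$$D=(1-t)I,\qquad t=\frac1{2\log(eJ)}.\tag{4}$$
Every regular region in $\mathcal C_J$ keeps a fixed share of these inliers.

The following informal calculation explains their effect. If a cluster keeps clean mass $m$ and inlier mass $a$, shrinking its fitted covariance gains about $dt^2a^2/(4m)$ in log-likelihood. This is quadratic in $a$. Hence one component that collects the inliers of two clusters gains more than two components that each fit their own. Stretching a component so that it reaches the second cluster costs only $O(\log\Delta)$. The stretched fit therefore wins when $\varepsilon^2t^2d\gg\log\Delta$. It assigns almost all clean points correctly, so the restrictions (2) do not exclude it. •

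**Example 3.2.** Let $D$ have $\lfloor\varepsilon d/4\rfloor$ eigenvalues equal to $1/\varepsilon$ and the others equal to $1/2$. Since $\operatorname{tr}D\le3d/4$, balls of radius about $\sqrt d$ keep much of this contamination. The gain from stretching is now of order $\varepsilon d$. •

TABLE 3.1. *Orders of the critical contamination level on $\mathcal M(d,\Delta)$, each capped at a constant. In the last three rows an oracle chooses the best regular region.*

| Region | Critical level |
|---|---|
| $\alpha$-trimmed $k$-means | $(\log\Delta)/d$ |
| $k$ ellipsoids, or $k$ convex sets | $\sqrt{(\log\Delta)/d}$ |
| $\mathcal C_J$, $J\ge k$ | $\log J\sqrt{(\log\Delta)/d}$ |
| $k$ sublevel sets of quartic polynomials | $1$ |

## 4. Theoretical framework

### 4.1. Lower bounds

In the next two theorems the contamination is fixed before the regions are chosen. They therefore apply to any rule for choosing the regions, including each step of the iteration in [3], whenever (3) holds.

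**Theorem 4.1 (Bias).** *Let $\theta_0$ be any mixture of $k$ normal laws and let $\log(eJ)\le c\sqrt d$. There is a normal law $Q$, depending only on $\theta_0$ and $J$, such that for every regular pair with $A\in\mathcal C_J$, every solution satisfies*
$$\delta(\theta)\ge c\min\Big\{1,\frac{\varepsilon\sqrt d}{\log(eJ)}\Big\}.$$

For separated clusters the bias turns into an explosion.

**Theorem 4.2 (Explosion).** *Let $\theta_0\in\mathcal M(d,\Delta)$, let $Q$ be as in Example 3.1, and suppose that*
$$\varepsilon\ge C\log(eJ)\sqrt{(\log\Delta)/d}.$$
*For every regular pair with $A\in\mathcal C_J$, every solution satisfies $\max_j\|\Sigma_j\|>\Delta^2/d^3\ge\sqrt\Delta$.*

### 4.2. Sharpness and critical levels

**Theorem 4.3 (Matching regions).** *Let $\theta_0\in\mathcal M(d,\Delta)$ and let $Q$ be arbitrary. In each case below there is a region $A$, depending on $\theta_0$ and $Q$, such that $(A,A)$ is regular, solutions exist, and all solutions obey the stated bound.*

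*(a) For any $J\ge k$, the region is a disjoint union of at most $J$ convex sets, and*
$$\log\operatorname{err}(\theta)\le C\Big(1+\frac{\varepsilon^2d}{\log^2(eJ)}\Big).$$

*(b) The region is a union of $k$ ellipsoids, and $\log\operatorname{err}(\theta)\le C(1+\varepsilon^2d)$.*

*(c) The region is a union of $k$ bounded sublevel sets of quartic polynomials, and $\operatorname{err}(\theta)\le C$.*

Thus ellipsoids are as good as general convex sets. The balls of the two-step estimator are not.

**Theorem 4.4 (Trimmed $k$-means).** *Let $\theta_0\in\mathcal M(d,\Delta)$ and let $A_0=A$ be an $\alpha$-trimmed $k$-means region of $F$. For every $Q$, solutions exist and satisfy $\log\operatorname{err}(\theta)\le C(1+\varepsilon d)$. If $\varepsilon\ge C(\log\Delta)/d$ and $Q$ is as in Example 3.2, every solution has $\max_j\|\Sigma_j\|>\Delta^2/d^3$.*

Let $\varepsilon_J$ be the infimum of the levels $\varepsilon\le\varepsilon_0$ at which, for some $Q$, no regular pair with $A\in\mathcal C_J$ resists $F$. Define $\varepsilon_{\rm tkm}$ in the same way using the trimmed $k$-means regions. An empty infimum is taken to be $\varepsilon_0$. Comparing the preceding bounds with $\frac12\log\Delta$ gives the main conclusion.

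**Corollary 4.5.** *For $\theta_0\in\mathcal M(d,\Delta)$ and $J\ge k$, up to constant factors,*
$$\varepsilon_J\asymp\min\Big\{1,\log J\sqrt{\frac{\log\Delta}d}\Big\},\qquad\varepsilon_{\rm tkm}\asymp\min\Big\{1,\frac{\log\Delta}d\Big\}.$$

## 5. Discussion

On $\mathcal M(d,\Delta)$, better ellipsoids can raise the critical level of the two-step estimator to its square root, and no further. With regular ellipsoidal regions, resisting every contamination of a fixed size requires a separation exponential in $d$. This does not contradict Theorem 4.10 of [3], whose outliers are remote. It shows how far that theorem can be extended.

Theorems 4.2 and 4.3 carry over to any common covariance matrix by an affine change of coordinates. Bounds on eigenvalue ratios would forbid the stretched fit. They would not remove the bias in Theorem 4.1, whose proof only uses a common rescaling of the fitted covariances.

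The results have some limits. They concern the statistical functional in large dimension, and breakdown refers to the parameters rather than to the classification of clean points. The regions in Theorem 4.3 establish sharpness but are not an algorithm. Finally, without bounded overlap our lower bounds hold with constants depending on $J$. We do not know whether the factor $\log J$ remains correct in that case.

## 6. Appendix

Put $H(X)=\operatorname{tr}X-d-\log\det X\ge0$ for $X\succ0$. For a measurable function $0\le w\le1$, duality and the Cauchy–Schwarz inequality give
$$\Big\|\int wy\,dN(0,D)\Big\|\le\|D\|^{1/2},\qquad\Big\|\int w\,(yy^T-D)\,dN(0,D)\Big\|_F\le\sqrt2\,\|D\|.\tag{5}$$
If $m=\int w\,d\gamma$, a slab of width $m$ has $\gamma$-measure at most $m/2$. Hence, for unit vectors $v$ and real $b$,
$$\int w\,(\langle v,y\rangle-b)^2d\gamma\ge m^3/8.\tag{6}$$

Under the second condition in (3), a parameter satisfies (2) whenever
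$$\int P_\theta(i/x)\,dG_i=1-o(1)\quad\text{for all }i.\tag{7}$$
Indeed, the left side of (2) is then at least $\pi_i^0G_i(A_0)-\varepsilon-o(1)$, while $F(A_0)\le P_0(A_0)+\varepsilon$. In particular, (7) holds for $\theta=\theta_0\in\mathcal M(d,\Delta)$.

**Lemma 6.1.** *If $A\in\mathcal C_J$ and $t$ is given by (4), then $N(0,(1-t)I)(A)\ge\gamma(A)^2/(ek)$.*

PROOF.- Write $\gamma_t=N(0,(1-t)I)$. We start with an elementary dilation inequality, for which no novelty is claimed. Let $K$ be convex with $\gamma(K)>0$. Its boundary is null, so we may take $K$ closed. Its Gaussian barycenter $b$ then belongs to $K$, and Jensen's inequality gives
$$\gamma(K)e^{\|b\|^2}\le\int_Ke^{\langle b,y\rangle}d\gamma\le e^{\|b\|^2/2}.$$
Set $s=\sqrt{1-t}$ and $\rho=1/s-1$. By convexity, $s(K+\rho b)\subset K$. Using Jensen's inequality again,
$$\gamma_t(K)\ge\gamma(K+\rho b)\ge\gamma(K)e^{-(2\rho+\rho^2)\|b\|^2/2}\ge\gamma(K)^{1/(1-t)}.$$
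Sum over the pieces $K_j$ of $A$ and apply Hölder's inequality:
$$k\gamma_t(A)\ge\sum_j\gamma(K_j)^{1/(1-t)}\ge J^{-t/(1-t)}\gamma(A)^{1/(1-t)}\ge\gamma(A)^2/e.\qquad\bullet$$

PROOF OF THEOREM 4.1.- Label the components so that $\Sigma_1^0$ has the smallest determinant. Take $Q=N(\mu_1^0,(1-t)\Sigma_1^0)$, with $t$ as in (4). Lemma 6.1 gives $Q(A)\ge c$.

Let $\theta$ be a solution. We may assume that $\delta=\delta(\theta)$ is below a small constant. The $\chi^2$-divergence of $G_j$ from $N(\mu_j,\Sigma_j)$ is then at most $C\delta^2$, as one sees by diagonalizing. Comparing the joint laws of label and observation gives $\chi^2(P_0\|P_\theta)\le C\delta^2$. Consequently $P_\theta(A^c)\ge p/2$ and
$$\int_{A_0}P_\theta(j/x)\,dF\ge\pi_j^0G_j(A_0)-C\delta-\varepsilon>uF(A_0).$$
The restrictions are inactive, so $L$ is stationary under a common rescaling of the $\Sigma_j$.

Put $z_j=P_\theta(j/\cdot)$, $q_j(x)=(x-\mu_j)^T\Sigma_j^{-1}(x-\mu_j)$, and
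$$s=d^{-1/2}\sum_jz_j(q_j-d),\qquad\psi=sI_A+E_\theta[s\mid A^c]\,I_{A^c}.$$
Stationarity means $\int\psi\,dF=0$. We also have $\int\psi\,dP_\theta=0$ and $\int\psi^2dP_\theta\le\int s^2dP_\theta\le2$. Thus $|\int\psi\,dP_0|\le C\delta$, and $|\psi|\le C$ on $A^c$.

By the definition of $z_j$,
$$q_j=q_1+\log\frac{\det\Sigma_1}{\det\Sigma_j}+2\log\frac{\pi_j}{\pi_1}+2\log\frac{z_1}{z_j}.$$
The determinant term is at most $C\delta\sqrt d$ by our labeling, and $\sum_jz_j\log(z_1/z_j)\le\log k$. Hence $s\le(q_1-d)/\sqrt d+C$. Under $Q$, the variable $(q_1-d)/\sqrt d$ has mean at most $-t\sqrt d+C$ and variance at most $C$. Since $t\sqrt d$ is large by hypothesis,
$$\int\psi\,dQ\le-t\sqrt d\,Q(A)+C\le-ct\sqrt d .$$
Now $\int\psi\,dF=0$ yields $\delta\ge c\varepsilon t\sqrt d$. •

The next proposition covers both examples of Section 3.

**Proposition 6.2.** *Let $\theta_0\in\mathcal M(d,\Delta)$ and $Q=Q_D$, where $I/2\preceq D\preceq I/\varepsilon$ and $\operatorname{tr}D\le d$. Let $(A_0,A)$ be regular, with $N(\mu_i^0,D)(A)\ge p^2/(ek)$ for $i=1,2$. Suppose that*
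$$S:=\varepsilon^2\|D-I\|_F^2\ge C\log\Delta .$$
*Then some $\theta^*$ satisfying (2) has $L(\theta^*)>L(\theta)$ for every $\theta$ with $\max_j\|\Sigma_j\|\le\Delta^2/d^3$.*

PROOF.- Write $F=\sum_iF_i$, where $F_i$ consists of $(1-\varepsilon)\pi_i^0G_i$ and, for $i\le2$, of $\frac\varepsilon2N(\mu_i^0,D)$. Let $m_i$ and $a_i$ be the masses that these two parts give to $A$. Then $m_i\ge c$ for all $i$, $a_1,a_2\ge c\varepsilon$, and $a_i=0$ for $i>2$. By symmetry assume $m_1\le m_2$. Up to a constant independent of $\theta$, $L(\theta)$ equals
$$\Lambda(\theta)=\sum_i\int_A\log\frac{f_\theta(x)}{\varphi(x-\mu_i^0)}\,dF_i+F(A^c)\log P_\theta(A^c).$$

*Step 1: fitting one component.* For $c\le m\le1$ and $0\le a\le\varepsilon$, define
$$V=V(m,a)=\frac{mI+aD}{m+a},\qquad\Psi(m,a)=\frac{m+a}2H(V).$$
Then $I/2\preceq V\preceq CI$ and $\|V-I\|_F\le C\sqrt S$.

Let $\nu=w_0\gamma+\varepsilon w_1N(0,D)$, where $0\le w_0,w_1\le1$ and the two parts have masses $m$ and $a$. By (5) and (6), the normalized measure has a mean $b$ with $\|b\|\le C$, a second moment $V+E$ with $\|E\|_F\le C$, and a covariance $W=V+E-bb^T\succeq cI$. On the segment from $V$ to $W$, the gradient $I-X^{-1}$ of $H$ has Frobenius norm at most $C\sqrt S$. Therefore every normal density $g$ satisfies
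$$\int\log(g/\varphi)\,d\nu\le\frac{m+a}2\big(H(W)+\|b\|^2\big)\le\Psi(m,a)+C\sqrt S.\tag{8}$$
The density $g_V$ of $N(0,V)$ satisfies
$$\int\log(g_V/\varphi)\,d\nu=\Psi(m,a)+\frac{m+a}2\operatorname{tr}\big((I-V^{-1})E\big)\ge\Psi(m,a)-C\sqrt S.\tag{9}$$

Let $\lambda_l$ and $v_l$ be corresponding eigenvalues of $D$ and $V$. Differentiation gives
$$2\partial_m\Psi=\sum_l\big(1-v_l^{-1}-\log v_l\big)\le0,\qquad2\partial_a\Psi=\sum_l\big(\lambda_l(1-v_l^{-1})-\log v_l\big),$$
$$2\partial_a^2\Psi=\sum_l\frac{m^2(\lambda_l-1)^2}{(m+a)^3v_l^2}\ge c\|D-I\|_F^2 .$$
Both first derivatives are $O(d)$. Since $\Psi(m,0)=0$, $m_1\le m_2$ and $a_1a_2\ge c\varepsilon^2$, we obtain
$$\Psi(m_1,a_1+a_2)\ge\Psi(m_1,a_1)+\Psi(m_2,a_2)+cS.\tag{10}$$

*Step 2: the stretched fit.* Put $V=V(m_1,a_1+a_2)$ and $h=\mu_2^0-\mu_1^0$. Obtain $\theta^*$ from $\theta_0$ by replacing its first component with $N(\mu_1^0,V+hh^T)$, of density $g^*$. We have $\det(V+hh^T)\le(1+2\Delta^2)\det V$ and
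$$x^T(V+hh^T)^{-1}x=\min_{s\in\mathbb R}\big\{(x-sh)^TV^{-1}(x-sh)+s^2\big\}.$$
Taking $s=0$ and $s=1$ shows that
$$g^*(\mu_i^0+y)\ge g_V(y)/(C\Delta),\qquad i=1,2.\tag{11}$$

Bound $f_{\theta^*}$ below by $\pi_1^0g^*$ on the first clean cluster and on both contaminating parts. On each other clean cluster, use its own component. The censored term is at least $\log(\pi_2^0G_2(A^c))\ge-C$. By (9), (10), (11) and the hypothesis on $S$,
$$\Lambda(\theta^*)\ge\Psi(m_1,a_1+a_2)-C\sqrt S-C\log\Delta\ge\Psi(m_1,a_1)+\Psi(m_2,a_2)+cS.\tag{12}$$

We check (7) for $\theta^*$. On $\{\|x-\mu_1^0\|\le d\}$, inequality (11) gives $g^*\ge e^{-Cd^2}/\Delta$, while the other component densities are at most $e^{-\Delta^2/8}$. As $\Delta\ge d^2$, this proves (7) for $i=1$.

For $i\ne1$ it suffices that $\int\min(g_i,g_j)=o(1)$ for the other components $g_j$ of $\theta^*$. This is clear for $j\ne1$. For $j=1$, the marginals in the direction of $h$ have standard deviations $1$ and at least $\Delta$, which gives the same conclusion. Thus $\theta^*$ satisfies (2).

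*Step 3: the other fits.* Suppose that $\max_j\|\Sigma_j\|\le\lambda:=\Delta^2/d^3$ and $\Lambda(\theta)\ge\Lambda(\theta^*)$. By (12), $\Lambda(\theta)\ge0$. Partition $A$ into sets $R_j$ on which $g_j$ is the largest component density. Then $f_\theta\le g_j$ on $R_j$.

The density $f_i$ of $F_i$ is at most $\pi^{-d/2}$, and $\int\|x-\mu_i^0\|^4dF_i\le3d^2$. Using $\log(g/f_i)\le g/f_i$ and the Cauchy–Schwarz inequality, we get, for every normal density $g$ and Borel set $R$,
$$\int_R\log\frac{g(x)}{\varphi(x-\mu_i^0)}\,dF_i\le1+2d\sqrt{F_i(R)}.\tag{13}$$
If $\tilde g_j$ is the density of $N(\mu_j,2\Sigma_j)$, then
$$\log g_j(x)\le\log\tilde g_j(x)+d-\|x-\mu_j\|^2/(4\lambda).$$
Applying (13) to $\tilde g_j$ and using $\Lambda(\theta)\ge0$ gives $\sum_j\int_{R_j}\|x-\mu_j\|^2dF\le Cd\lambda$. Hence
$$\sum_{i,j}F_i(R_j)\,\|\mu_i^0-\mu_j\|^2\le C\Delta^2/d^2 .$$
Since $F_i(A)\ge c$, every true mean is within $\Delta/4$ of a fitted mean. Relabel so that $\|\mu_i-\mu_i^0\|\le\Delta/4$. The last display then gives $F_i(R_j)\le C/d^2$ for $j\ne i$.

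By (13), the pairs with $j\ne i$ contribute at most $C$ to $\Lambda(\theta)$. For $j=i$ we apply (8). The two masses on $R_i$ differ from $m_i$ and $a_i$ by $O(d^{-2})$, which changes $\Psi$ by $O(1/d)$. The censored term is nonpositive. Therefore
$$\Lambda(\theta)\le\Psi(m_1,a_1)+\Psi(m_2,a_2)+C\sqrt S .$$
As $S$ is large, this contradicts (12). •

PROOF OF THEOREM 4.2.- Apply Proposition 6.2 with $D=(1-t)I$, so that $S=\varepsilon^2t^2d$. Lemma 6.1 supplies the bound on $N(\mu_i^0,D)(A)$. •

We turn to the upper bounds. Given a constant $R$, let $B_i$ be the closed ball of radius $R\sqrt d$ about $\mu_i^0$. These balls are disjoint. For $x\in B_i$ put $y=x-\mu_i^0$.

**Proposition 6.3.** *Let $\theta_0\in\mathcal M(d,\Delta)$ and $A_0=A\subset\bigcup_iB_i$. Assume that $P_0(A^c)\ge p'$ and $\pi_i^0G_i(A)\ge uP_0(A)+p'$ for all $i$, where $p'>0$. Suppose that, for every measurable $0\le z\le1$, the matrix*
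$$E(z)=\varepsilon\int_Az\,(yy^T-I)\,dQ$$
*satisfies $\min\{\|E(z)\|_F^2,\|E(z)\|_1\}\le T$. Then solutions exist and have $\log\operatorname{err}(\theta)\le C(1+T)$. Here the constants also depend on $R$ and $p'$.*

PROOF.- By (7), $\theta_0$ satisfies (2). Consider any $\theta$ that satisfies (2) and $L(\theta)\ge L(\theta_0)$. Put $z_j=P_\theta(j/\cdot)$ and $m_j=\int_Az_j\,dF\ge c$.

Under the probability $z_jI_A\,dF/m_j$, let $b_j$ and $U_j$ be the mean and covariance of $x$, and let $M_j$ be the expectation of $yy^T$. Let $W_j$ be the expected conditional covariance of $x$ given the ball containing it. Then $W_j\preceq U_j$, and $M_j-W_j$ is positive semidefinite of rank at most $k$.

On each $B_i$ we have $\pi_*\varphi(y)\le f_{\theta_0}(x)\le\varphi(y)$. The clean part of $m_j$ is at least $m_j-\varepsilon\ge c$. Thus (6), applied in the ball with the most clean mass, gives $W_j\succeq cI$. By (5),
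$$M_j-I=E_j+E(z_j)/m_j,\qquad\|E_j\|_F\le C.$$

Let $\rho$ be Huber's function, equal to $s^2$ for $|s|\le1$ and to $2|s|-1$ otherwise. It is convex, $\rho(s)\le\min(s^2,2|s|)$, and $s-\log(1+s)\le C\rho(s)$ when $1+s\ge c$. Convexity of $X\mapsto\operatorname{tr}\rho(X)$ gives $\operatorname{tr}\rho(M_j-I)\le C(1+T)$. Hence
$$H(M_j)+\|M_j\|\le C(1+T),\qquad\log\frac{\det M_j}{\det W_j}\le k\log\frac{\|M_j\|}c\le C(1+T).\tag{14}$$

We have $\log f_\theta\le\sum_jz_j\log(\pi_jg_j)+\log k$ and $L(\theta_0)\ge\int_A\log\varphi(y)\,dF-C$. Let $\kappa_j$ be the Kullback–Leibler divergence of $N(b_j,U_j)$ from $N(\mu_j,\Sigma_j)$. Then $L(\theta)\ge L(\theta_0)$ implies
$$\sum_jm_j\Big\{H(M_j)+\log\frac{\det M_j}{\det W_j}-\log\frac{\det U_j}{\det W_j}-2\kappa_j-2\log\frac1{\pi_j}\Big\}\ge-C.$$
The three subtracted terms are nonnegative. By (14), each of them is at most $T':=C(1+T)$.

It follows that $cI\preceq U_j\preceq e^{T'}W_j\preceq e^{T'}M_j$. If $r_l$ are the eigenvalues of $\Sigma_j^{-1}U_j$, then
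$$2\kappa_j=\sum_l(r_l-1-\log r_l)+(b_j-\mu_j)^T\Sigma_j^{-1}(b_j-\mu_j).$$
So $e^{-T'-1}\le r_l\le2T'+2$. Therefore $\|\Sigma_j\|$, $\|\Sigma_j^{-1}\|$ and $\|b_j-\mu_j\|$ are at most $e^{CT'}$.

Every $i$ and every $j$ occurs in a pair with $\int_{A\cap B_i}z_j\,dF\ge c$. For such a pair, the conditional mean on $B_i$ is within $C\|U_j\|^{1/2}$ of $b_j$ and within $C\|M_j\|^{1/2}$ of $\mu_i^0$. This proves $\operatorname{err}(\theta)\le e^{CT'}$.

The parameters considered thus form a nonempty compact set, on which the continuous function $L$ attains its maximum. •

It remains to construct regions that make $E(z)$ small. The first step below is a variational form of the filtering idea of [5].

**Lemma 6.4.** *Let $Q$ be a measure of mass at most one with bounded support, and let $N\ge1$. There is a disjoint union $A$ of at most $N$ convex Borel sets such that $\gamma(A)\ge1-\alpha/2$ and*
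$$\sup_{0\le z\le1}\Big\|\int_Az\,(I-yy^T)\,dQ\Big\|_F\le C\Big(1+\frac{\sqrt d}{\log(eN)}\Big).$$

PROOF.- Let $B$ range over positive semidefinite matrices with $\|B\|_F\le1$. Put
$$h_B(y)=\operatorname{tr}B-y^TBy,\qquad v(z)=\int z\,(I-yy^T)\,dQ.$$
Then $h_B\le\sqrt d$ and $\int h_B^2\,d\gamma\le2$. The positive part of a symmetric matrix $X$ satisfies $\|X_+\|_F=\sup_B\operatorname{tr}(BX)$, which is 1-Lipschitz in $X$.

*Step 1: one convex set controls the negative part.* Set $a=\alpha/8$. Choose a convex Borel set $K$ that maximizes $\gamma(K)-aQ(K)$ to within $\eta\le a$. Comparison with $\mathbb R^d$ gives $\gamma(K)\ge1-\alpha/4$. Comparison with the convex set $K\cap\{-h_B\le s\}$ gives
$$aQ(K\cap\{-h_B>s\})\le\gamma(-h_B>s)+\eta .$$
Integrate over $0<s<\sup\{\|y\|^2:y\in\operatorname{supp}Q\}$, taking $\eta$ small enough. This yields $\int_K(-h_B)_+\,dQ\le C_0:=2/a$ for all $B$. Hence
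$$\|v(z)_-\|_F\le C_0\qquad\text{whenever }0\le z\le I_K.\tag{15}$$
For $A\subset K$, define
$$\omega(A)=\sup_B\int_A(h_B)_+\,dQ=\sup_{0\le z\le I_A}\|v(z)_+\|_F .$$
Since $\omega(K)\le\sqrt d$, the case $N=1$ is settled.

*Step 2: a single cut.* Suppose that $\omega(A)>\ell$, and let $0<\beta\le1/6$. For some $B$, the set $Z=A\cap\{h_B>\ell/2\}$ satisfies $\int_Zh_B\,dQ>\ell/2$. In particular $b:=\operatorname{tr}B>\ell/2$. With $\bar\Phi$ the standard normal tail function, put
$$s^2=\frac{16b}\ell\log\frac1\beta,\qquad n=\Big\lceil\frac{\log(1/\beta)}{\bar\Phi(s)}\Big\rceil.$$
Draw independent vectors $\xi_1,\dots,\xi_n$ from $N(0,B)$, and let
$$Y=\bigcup_{r\le n}\big\{y:\langle\xi_r,y\rangle>s\sqrt{b-\ell/4}\big\}.$$

A point with $h_B\le\ell/4$ lies in each half-space with probability at least $\bar\Phi(s)$. It therefore misses $Y$ with probability at most $\beta$.

Since $e^{x^2/2}\bar\Phi(x)$ is decreasing, a point with $h_B>\ell/2$ lies in each half-space with probability at most
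$$\bar\Phi\big(s\sqrt{1+\ell/(4b)}\big)\le e^{-s^2\ell/(8b)}\bar\Phi(s)=\beta^2\bar\Phi(s).$$
It therefore belongs to $Y$ with probability at most $\beta^2(1+\log(1/\beta))\le\beta$.

Chebyshev's inequality gives $\gamma(h_B>\ell/4)\le32/\ell^2$. Apply Markov's inequality to $\gamma(Y^c)$ and to $\int_{Z\cap Y}h_B\,dQ$. Some realization then satisfies
$$\gamma(Y^c)\le3\Big(\beta+\frac{32}{\ell^2}\Big),\qquad\|v(I_{Z\setminus Y})_+\|_F\ge\int_{Z\setminus Y}h_B\,dQ>\frac\ell4 .\tag{16}$$
A *cut* replaces $A$ by $A\cap Y$. A union of $n$ half-spaces is a disjoint union of at most $n$ convex sets. So a cut multiplies the number of pieces by at most $n$, where
$$\log n\le Cs^2\le C(\sqrt d/\ell)\log(1/\beta).\tag{17}$$

*Step 3: a bounded number of cuts halves $\omega$.* Assume that $\omega(A)\le2\ell$ and $\ell>144C_0$. Make cuts for as long as $\omega>\ell$.

Suppose that 144 cuts are made, and let $Z_1,\dots,Z_{144}$ be the corresponding sets $Z\setminus Y$. They are disjoint subsets of $A$. Positive semidefinite matrices have nonnegative inner products, so (16) gives
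$$\Big\|\sum_rv(I_{Z_r})_+\Big\|_F\ge\sqrt{144}\;\ell/4=3\ell .$$
By (15),
$$2\ell\ge\omega(A)\ge\Big\|\Big(\sum_rv(I_{Z_r})\Big)_+\Big\|_F\ge3\ell-144C_0>2\ell,$$
a contradiction. Thus fewer than 144 cuts achieve $\omega\le\ell$.

*Step 4: summing over scales.* Put $\ell_j=2^j\ell_0$ and $\beta_j=2^{-j}\beta_0$. Start from $K$ at an index $j$ with $2\ell_j\ge\sqrt d$, and apply Step 3 at the indices $j,j-1,\dots,0$. The final set has $\omega\le\ell_0$.

By (16), the Gaussian mass lost is at most $C(\beta_0+\ell_0^{-2})$. This is below $\alpha/4$ if $\beta_0$ is a small constant and $\ell_0$ is at least a large constant. By (17), the logarithm of the number of pieces is at most
$$C\frac{\sqrt d}{\ell_0}\sum_{j\ge0}2^{-j}\log\frac{2^j}{\beta_0}\le C'\frac{\sqrt d}{\ell_0}.$$
For $N\ge2$, take $\ell_0=\max\{C,C'\sqrt d/\log N\}$ and use (15). •

The next lemma is in the spirit of the outlier removal theorem of Dunagan and Vempala [6].

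**Lemma 6.5.** *Let $Q$ be as in Lemma 6.4, and let $h$ be a continuous map from $\mathbb R^d$ to a Euclidean space. There is $M\succeq0$ with $\operatorname{tr}M=1$ such that*
$$\int\frac{hh^T}{1+h^TMh}\,dQ\preceq I .$$

PROOF.- Let $M$ maximize $\int\log(1+h^TMh)\,dQ$ over these matrices. For a unit vector $v$, the derivative in the direction $vv^T-M$ is nonpositive. Therefore
$$\int\frac{\langle v,h\rangle^2}{1+h^TMh}\,dQ\le\int\frac{h^TMh}{1+h^TMh}\,dQ\le1.\qquad\bullet$$

PROOF OF THEOREM 4.3.- Take $R=\sqrt{3/\alpha}$. Let $Q_i$ be the restriction of $Q$ to $B_i$, translated by $-\mu_i^0$. We construct sets $A_i\subset\{\|y\|\le R\sqrt d\}$ with $\gamma(A_i)=1-\alpha$, and put $A=\bigcup_i(\mu_i^0+A_i)$. Then $G_i(A)=1-\alpha+o(1)$. The pair $(A,A)$ is regular because $(\pi_*-u)(1-\alpha)>\alpha/2\ge p$. It suffices to bound $T$ in Proposition 6.3.

For (a), apply Lemma 6.4 to $Q_i$ with $N=\lfloor J/k\rfloor$. Intersect the resulting set with a centered ball so that its Gaussian measure is $1-\alpha$. By Markov's inequality the radius can be taken at most $R\sqrt d$. We may then take $T=C\varepsilon^2(1+d/\log^2(eJ))$.

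For (b) and (c), apply Lemma 6.5 to $Q_i$, with $h(y)=y$ and $h(y)=yy^T-I$ respectively. In the second case $h$ takes values in the space of symmetric matrices with the Frobenius norm. Put
$$A_i=\{y:h^TMh+\|y\|^2/d\le s\},$$
with $s$ chosen so that $\gamma(A_i)=1-\alpha$. The polynomial has Gaussian mean at most 3, so $s\le3/\alpha$. Moreover $\int_{A_i}hh^TdQ_i\preceq(1+s)I$.

In case (b) this gives $\|E(z)\|\le C\varepsilon$, so we may take $T=C\varepsilon^2d$. In case (c) the Cauchy–Schwarz inequality gives $\|E(z)\|_F\le C\varepsilon$, so we may take $T=C$. •

PROOF OF THEOREM 4.4.- The optimal trimmed cost is at most $d$, as we see by using the true means and keeping the measure $(1-\alpha)P_0\le F$. Any trimming keeps mass at least $(1-\varepsilon)\pi_*-\alpha\ge u$ from each clean cluster. The triangle inequality then gives
$$u\min_j\|c_j-\mu_i^0\|^2\le4d .$$
After relabeling, $\|c_i-\mu_i^0\|\le C\sqrt d$ for every $i$.

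The open balls have total $F$-mass at most $1-\alpha$. This forces $r\le C\sqrt d$ and $P_0(A^c)\ge\alpha/2$. Also
$$\pi_i^0G_i(A)\ge\pi_*-\alpha/(1-\varepsilon)\ge u+c .$$
Proposition 6.3 applies, with $\|E(z)\|_1\le C\varepsilon d$, and proves the first assertion.

Now let $Q$ be as in Example 3.2. Then $F$ is absolutely continuous, $F(A)=1-\alpha$, and each $c_i$ is the $F$-mean of its ball. Each ball has mass at least $c$, of which at most $Cd/\Delta^2$ comes from the other clusters. By (5), $\|c_i-\mu_i^0\|\le C$.

The central limit theorem for $\|y\|^2$ now gives $G_i(A)=\gamma(\|y\|\le r)+o(1)$ for every $i$. Hence $G_i(A)=1-\alpha+O(\varepsilon)+o(1)$. It follows that $(A,A)$ is regular and that $r^2=d(1+o(1))$. By Markov's inequality,
$$N(\mu_i^0,D)(A)\ge1-\frac{3d/4}{(r-C)^2}\ge\frac15,\qquad i=1,2.$$
Finally, $S\ge\lfloor\varepsilon d/4\rfloor(1-\varepsilon)^2\ge c\varepsilon d$. Proposition 6.2 gives the second assertion. •
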